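\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\renewcommand{\labelenumi}{(\alph{enumi})}
\renewcommand{\hat}{\widehat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\TA}{\mathrm{TA}}
\newcommand{\wto}{\Longrightarrow}
\DeclareMathOperator{\CoRk}{CoRk}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{On the Oracle Property of the Twin Adaptive LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}
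\maketitle

\begin{abstract}
A predictive regression may mix stationary, local unit root and cointegrated
predictors. Lee, Shi and Gao proposed running the adaptive LASSO twice in this
setting, and their main theorem is the oracle property of the resulting
estimator. We give a short proof that covers their whole range of tuning
parameters. It uses one inequality and one first-order identity, and it takes
no limit of the penalized criterion. The printed statement needs two repairs,
as we show by counterexamples. A central limit theorem for the stationary score
must be assumed, and the active common trends must appear in the limit law. We
also close a gap in the original argument, where the adaptive weights can
cancel along a cointegrating vector.
\end{abstract}

\section{Introduction}

The candidate predictors in a return regression are rarely of one kind. Some
are stationary, others are close to a unit root, and the persistent ones may
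share trends. A selection rule should work without being told which is which.
\citet[LSG henceforth]{LSG} observed that the adaptive LASSO (Alasso) can
retain irrelevant cointegrated predictors. They proposed the \emph{twin
adaptive LASSO} (TAlasso), which applies Alasso again to the survivors. Their
Theorem~3 says that the first round breaks every irrelevant cointegrating
relation. Their Theorem~4, the main result, says that TAlasso selects the true
model and has the oracle limit law.

LSG's proof finds the limit of a localized criterion, which is infinite off a
subspace, and transfers it to the minimizer by a convexity lemma. It then
studies the Karush--Kuhn--Tucker (KKT) conditions for each type of predictor.
Finally it reclassifies the selected predictors and applies the first-round
theorem to this data-dependent model.

This paper takes a more direct route. Comparing the criterion at the estimator
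and at the truth gives all the rates. After that we test a single KKT identity
against three kinds of vector. A coordinate vector removes an inactive
predictor, a rotated coordinate vector gives the limit law, and a cointegrating
vector shows that inactive relations are broken. One lemma serves both rounds,
and the passage between them is linear algebra.

We prove all of LSG's selection claims and the oracle limit law, with no
further restriction on the tuning parameters, the signal strengths or the
cointegration structure. The theorems cannot be proved word for word, however,
because they are false as printed in two respects. First, the stated assumption
does not make the stationary predictors orthogonal to the error, so the central
limit theorem used in LSG's proof has to be assumed
(Remark~\ref{rem:ass}). Second, the printed limit law leaves out the common
trends. For TAlasso the correct law is that of least squares on the active
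predictors (Example~\ref{ex:law}). In addition, one step of the original proof
overlooks a cancellation (Example~\ref{ex:tie}), which Lemma~\ref{lem:tie}
handles.

\paragraph{Literature Review}
The oracle property is due to \citet{FanLi} and Alasso to \citet{Zou}, whose
proof builds on the limit-criterion method of \citet{KnightFu}. The closest
work is LSG. We take from it the model, the rotation, and two ideas: summing
KKT conditions along a cointegrating vector, and the faster rate of
post-selection least squares. Our inequality is the usual basic inequality for
the LASSO \citep[Chapter~6]{BvdG}. Reading a limit law off first-order
conditions is also standard; see \citet{FanLi} and, for cointegrating
regressions, \citet{Mendes}.

Among later papers, \citet{GP} prove selection consistency of Alasso when the
regressors are not cointegrated with one another. \citet{RS} study Alasso with
local-to-unity regressors and drifting coefficients. \citet{CLMS} obtain oracle
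results with cointegrated predictors for a different class of penalties. The
survey of \citet{GMSZ} refers to LSG for the TAlasso theorem, and we know of no
other proof of it.

\paragraph{Notation}
Norms are Euclidean, $\wto$ is weak convergence, and wpa1 means with
probability approaching one. For $M\subseteq\cM=\{1,\dots,p\}$, $\R^M$ is the
space of vectors in $\R^p$ that vanish off $M$. Subvectors and submatrices are
written $x_M$, $\Omega_{M,L}$ and $\Omega_M=\Omega_{M,M}$. The $j$th unit
vector is $\iota_j$, and $c$ is a constant that may change from line to line.

\bigskip
Section~\ref{sec:main} gives the model and the results, and
Section~\ref{sec:con} concludes. All proofs are in the Technical Appendix.

\section{Adaptive LASSO with Mixed Roots}\label{sec:main}

\subsection{Model}

The number of predictors $p$ is fixed and the sample size $n$ grows. The
regression is
\[
y=Z\alpha^*+X_1^c\phi_1^*+X_2^c\phi_2^*+X\beta_n^*+u=W\theta^*+u .
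\]
The four blocks of $W=(Z,X_1^c,X_2^c,X)$ are indexed by
$\cI_0,\cC_1,\cC_2,\cI_1$, and we put $\cI=\cI_0\cup\cI_1$ and
$\cC=\cC_1\cup\cC_2$. Write the observations at time $i$ as column vectors. The
series $z_i$ is stationary. The others satisfy
\[
x_{1i}^c=A_1x_{2i}^c+v_{1i},\qquad
x_i^+=(I+C/n)x_{i-1}^++\eta_i,\qquad x_0^+=O_p(1),
\]
where $x_i^+=(x_{2i}^{c\prime},x_i')'$ and $C$ is a fixed diagonal matrix. Let
$z_i^+=(z_i',v_{1i}')'$. The coefficients $\alpha^*$ and $\phi_1^*$ are fixed,
$\phi_2^*=-A_1'\phi_1^*$, and $\beta_{jn}^*=\beta_j^{0*}n^{-\delta_j}$ with
$0<\delta_j<1$. Let $\bar\delta=\max_j\delta_j$. A zero column of $A_1$ marks an
inactive predictor that is not cointegrated with any other. We count such
predictors in $\cI_1$, so $A_1$ has no zero column.

The active set is $M^*=\{j:\theta_j^*\ne0\}$. As in LSG, every member of an
active cointegrating relation is taken to be active:
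\begin{equation}\label{eq:group}
\phi_{1s}^*\ne0\ \text{ and }\ (A_1)_{sl}\ne0
\quad\text{imply}\quad\phi_{2l}^*\ne0 .
\end{equation}

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item $\xi_i:=(z_i^{+\prime},\eta_i',u_i)'=\sum_{k\ge0}F_k\varepsilon_{i-k}$,
where the $\varepsilon_i$ are iid with mean zero and positive definite
covariance, $F_0=I$, $\sum_kk\|F_k\|<\infty$, and $F(1)=\sum_kF_k$ is
nonsingular.
\item The process $n^{-1/2}\sum_{i\le nr}(z_i^+u_i,\ \xi_i)$, $r\in[0,1]$,
converges weakly to a centered Brownian motion $(G,B)$, and $G(1)$ has positive
definite covariance.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:ass}
Part (a) is LSG's Assumption~2, with nonsingularity made explicit and without
its zero restrictions on the covariance of $\varepsilon_i$. Part (b) is the
functional form of the nondegenerate score limit asserted in their Lemma~1.
That limit does not follow from their assumption. Take one inactive stationary
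predictor, $(\varepsilon_i^z,\varepsilon_i^u)$ iid $N(0,I_2)$, and
\[
z_i=\varepsilon_i^z+\varepsilon_{i-1}^z-\varepsilon_{i-2}^z,\qquad
u_i=\varepsilon_i^u+\varepsilon_{i-1}^z-\varepsilon_{i-2}^z .
\]
Their assumption holds with $F(1)=I$. Yet $Ez_iu_i=2$ and the least squares
coefficient tends to $2/3$. Its adaptive weight stays bounded, so both rounds
retain the predictor wpa1.

Given (a), part (b) holds if $Ez_i^+u_i=0$, $E\|\varepsilon_i\|^4<\infty$, and
$z_i^+u_i$ has nonsingular long-run covariance. Indeed, a centered square
integrable sequence $f(\varepsilon_i,\varepsilon_{i-1},\dots)$ obeys the
functional central limit theorem if the $L^2$ changes caused by redrawing
$\varepsilon_0$ are summable in $i$ \citep{Wu}. Here they are $O(\|F_i\|)$ by
the Cauchy--Schwarz inequality.
\end{remark}

\subsection{OLS}\label{sec:ols}

Let $Q$ be the matrix of the map
$(\alpha,\phi_1,\phi_2,\beta)\mapsto(\alpha,\phi_1,\phi_2+A_1'\phi_1,\beta)$.
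The $i$th row of $WQ^{-1}$ is $(z_i^{+\prime},x_i^{+\prime})$. Its stationary
coordinates are $\cS=\cI_0\cup\cC_1$ and its nonstationary coordinates are
$\cN=\cC_2\cup\cI_1$. Condition \eqref{eq:group} says that
\begin{equation}\label{eq:inv}
Q\,\R^{M^*}=\R^{M^*}.
\end{equation}
The cointegrating vectors form the space $K=Q^{-1}\R^{\cC_1}$. The
cointegration rank of a set of predictors is $\CoRk(M)=\dim(K\cap\R^M)$.

Let $R_n$ be diagonal, with entries $\sqrt n$ on $\cS$ and $n$ on $\cN$. Put
\[
T_n=R_nQ,\qquad \Omega_n=(WT_n^{-1})'WT_n^{-1},\qquad \zeta_n=(WT_n^{-1})'u .
\]
The normalized error of ordinary least squares (OLS) is
$g_n=T_n(\hat\theta^{\mathrm{ols}}-\theta^*)=\Omega_n^{-1}\zeta_n$. The next
lemma is all that we use about the time series. Its convergence statement is
classical, and we include a proof for completeness.

\begin{lemma}\label{lem:ols}
Under Assumption~\ref{ass}, $(\Omega_n,\zeta_n)\wto(\Omega^+,\zeta^+)$. The
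matrix $\Omega^+=\diag(\Omega^+_{\cS},\Omega^+_{\cN})$ is almost surely
positive definite, and $\Omega_{\cS}^+$ is nonrandom. The limit
$g=(\Omega^+)^{-1}\zeta^+$ of $g_n$ has a Lebesgue density.
\end{lemma}

For $L\subseteq\cM$, let $g(L)\in\R^L$ be the vector whose $L$-coordinates are
$(\Omega_L^+)^{-1}\zeta_L^+$. By \eqref{eq:inv}, $g(M^*)$ is the limit of the
normalized error of the oracle estimator, that is, of OLS on the predictors in
$M^*$.

\subsection{Adaptive LASSO}\label{sec:alasso}

For $M\subseteq\cM$, let $b(M)\in\R^M$ be OLS on the predictors in $M$, and
define
\[
\hat\theta(M)=\arg\min_{\theta\in\R^M}
\Big\{\|y-W\theta\|^2+\lambda_n\sum_{j\in M}\tau_j|\theta_j|\Big\},
\qquad \tau_j=|b_j(M)|^{-\gamma}.
\]
If $b_j(M)=0$, then $\theta_j$ is held at zero and its penalty is omitted. Both
estimators are unique wpa1. The tuning parameters satisfy LSG's conditions:
\begin{equation}\label{eq:rate}
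\gamma\ge1,\qquad\bar\delta\gamma<1,\qquad\lambda_n\to\infty,\qquad
\lambda_n=o\big(n^{\min\{1-\bar\delta\gamma,\,1/2\}}\big).
\end{equation}
Alasso is $\hat\theta^{\A}=\hat\theta(\cM)$, with support $\hat M^{\A}$ and
normalized error $h^{\A}=T_n(\hat\theta^{\A}-\theta^*)$. Let
$\cS^*=\cS\cap M^*$ and $\kappa_n=\lambda_nn^{\gamma/2-1}$.

\begin{theorem}\label{thm:A}
Suppose that Assumption~\ref{ass}, \eqref{eq:group} and \eqref{eq:rate} hold.
\begin{enumerate}
\item Rates and limit law: $h^{\A}=O_p(1)$,
$h^{\A}_{\cS^*}\wto(\Omega^+_{\cS^*})^{-1}\zeta^+_{\cS^*}$, and
$h_j^{\A}=o_p(1)$ for $j\notin M^*\cup\cC_2$. If $\kappa_n\to\infty$, then
$h^{\A}\wto g(M^*)$. If $\kappa_n\to0$ or $\cC_2\subseteq M^*$, then
$h^{\A}\wto g(M^*\cup\cC_2)$.
\item Partial selection: wpa1, the set $M=\hat M^{\A}$ satisfies
\begin{equation}\label{eq:good}
M\supseteq M^*,\qquad M\cap\cI=M^*\cap\cI,\qquad\CoRk(M)=\CoRk(M^*).
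\end{equation}
\end{enumerate}
\end{theorem}

Part (b) is the conclusion of LSG's Theorem~3(b). Their Theorem~3(a) states
that $h^{\A}\wto g(M^*\setminus\cC_2)$. This agrees with (a) on $\cS$ and on the
inactive part of $\cI_1$. It can fail on the other coordinates. Their proof
considers only perturbations whose rotated $\cC_2$-coordinates vanish, and the
estimator is under no such constraint.

\begin{example}\label{ex:law}
Let $\cI_0$ be empty and let each other block contain one predictor. Take
$A_1=\phi_1^*=1$, $\beta_n^*=n^{-1/2}$, $C=0$, $\xi_i$ iid $N(0,I_4)$,
$\gamma=1$ and $\lambda_n=\log n$. All predictors are active, so both rounds
have the OLS limit $g$. Let $J=(J_1,J_2)'$ be the Brownian limit of the two
trends. Given $J$, we have $g_{\cN}\sim N(0,(\int JJ')^{-1})$. Thus the
$\cC_2$-coordinate does not tend to zero. The $\cI_1$-coordinate has
conditional variance
\[
\Big(\textstyle\int J_2^2-(\int J_1J_2)^2\big/\int J_1^2\Big)^{-1},
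\]
which almost surely exceeds the variance $(\int J_2^2)^{-1}$ in the printed
law. The two normal mixtures therefore have different characteristic functions.
\end{example}

To obtain the rank statement, LSG sum the KKT conditions along an inactive
cointegrating vector and argue that the penalty side diverges. It need not.

\begin{example}\label{ex:tie}
Let the only predictors be an inactive pair with $A_1=1$, and let $\gamma=1$.
The OLS estimates $b_1,b_2$ are of exact order $n^{-1/2}$, while
$b_1+b_2=O_p(n^{-1})$. Hence $\tau_1-\tau_2=O_p(1)$. If both predictors were
selected with the same sign, the scaled penalty along $(1,-1)$ would be
$\pm\lambda_nn^{-1/2}(\tau_1-\tau_2)$, which tends to zero. This event is
unlikely for a different reason: the other side of the KKT equation has a
continuous limit law.
\end{example}

\subsection{Twin Adaptive LASSO}\label{sec:twin}

TAlasso is $\hat\theta^{\TA}=\hat\theta(\hat M^{\A})$, with support
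$\hat M^{\TA}$.

\begin{theorem}\label{thm:TA}
Under the conditions of Theorem~\ref{thm:A}, TAlasso has the oracle property.
\begin{enumerate}
\item Limit law: $\big(R_nQ(\hat\theta^{\TA}-\theta^*)\big)_{M^*}
\wto(\Omega^+_{M^*})^{-1}\zeta^+_{M^*}$.
\item Selection: $P(\hat M^{\TA}=M^*)\to1$.
\end{enumerate}
\end{theorem}

\begin{remark}
LSG's Theorem~4(a) has $M^*\setminus\cC_2$ in place of $M^*$. Since $\Omega^+$
is block diagonal, (a) always gives their formula on $\cS^*$. It gives their
whole formula when $M^*\cap\cC_2$ or $M^*\cap\cI_1$ is empty.
Example~\ref{ex:law} is a counterexample to their formula in the remaining
case.
\end{remark}

\section{Conclusion}\label{sec:con}

The oracle property of TAlasso follows from the basic inequality and the KKT
identity, once the rotated OLS problem has a nondegenerate limit. The time
series enter only through Lemma~\ref{lem:ols}. Both theorems therefore hold for
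any innovations for which the conclusion of that lemma is true.

\appendix
\numberwithin{equation}{section}
\section{Technical Appendix}

\subsection{Proofs in Section~\ref{sec:ols}}

\begin{proof}[Proof of Lemma~\ref{lem:ols}]
\emph{Convergence.} We follow \citet{Phillips87} and \citet{PS}. The initial
value adds $O_p(1)$ to $x_i^+$ uniformly in $i$ and, by partial summation,
$O_p(\sqrt n)$ to $\sum_ix_i^+\xi_i'$. So we may take $x_0^+=0$. Partial
summation and continuous mapping give
$n^{-1/2}x^+_{\lfloor nr\rfloor}\wto J(r)$, where $dJ=CJ\,dr+dB_\eta$ and
$J(0)=0$. Write
$\xi_i=F(1)\varepsilon_i+\tilde\varepsilon_{i-1}-\tilde\varepsilon_i$, where
$\tilde\varepsilon_i=\sum_{k\ge0}\sum_{l>k}F_l\varepsilon_{i-k}$ is stationary
and square integrable. Then $\max_{i\le n}\|\tilde\varepsilon_i\|=o_p(\sqrt n)$,
and
\[
\frac1n\sum_ix_i^+\xi_i'
=\frac1n\sum_ix_{i-1}^+(F(1)\varepsilon_i)'
+\frac1n\sum_i(x_i^+-x_{i-1}^+)(F(1)\varepsilon_i+\tilde\varepsilon_{i-1})'
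+o_p(1).
\]
If adapted integrands and $L^2$-bounded martingale integrators converge jointly
in the Skorokhod topology, their stochastic integrals converge jointly with
them \citep[Theorem~2.2]{KP}. So the first term on the right tends to
$\int J\,dB'$. The second tends to a constant by the ergodic theorem, since
$x_i^+-x_{i-1}^+=\eta_i+O_p(n^{-1/2})$ uniformly. Hence $(\Omega_n,\zeta_n)$
converges, with
\[
\Omega^+=\diag\Big(Ez_i^+z_i^{+\prime},\ \textstyle\int JJ'\Big),\qquad
\zeta^+_{\cS}=G(1),\qquad\zeta_{\cN}^+=\int J\,dB_u+\text{constant}.
\]
The first block is positive definite because $F_0=I$. Let $\bar J=\int J$. The
quadratic variation of $J$ is nonsingular, so almost surely no nonzero
combination $a'J$ is constant. Thus $V=\int(J-\bar J)(J-\bar J)'$ and
$\int JJ'$ are positive definite.

\emph{Density.} We adapt the usual conditioning argument for mixed normality
\citep{Phillips91}. Write $B_u=\pi'B_\eta+\omega B_\perp$, where $\omega>0$ and
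$B_\perp$ is a standard Brownian motion independent of $B_\eta$. The bridge
$B_\circ(r)=B_\perp(r)-rB_\perp(1)$ is uncorrelated with, and so independent
of, $\mathcal G=(B_\eta,B_\perp(1),G(1))$. Now $\zeta^+_{\cN}$ equals
$\omega\int(J-\bar J)\,dB_\circ$ plus a function of $\mathcal G$. Given
$\mathcal G$, it is normal with covariance $\omega^2V$, so $g_{\cN}$ has a
conditional density. The vector $g_{\cS}=(\Omega_{\cS}^+)^{-1}G(1)$ is a
function of $\mathcal G$ and has a density. Hence $g$ has a density.
\end{proof}

\subsection{Proofs in Section~\ref{sec:alasso}}

Fix a nonrandom $M\supseteq M^*$. Write $b=b(M)$, $\hat\theta=\hat\theta(M)$ and
$h=T_n(\hat\theta-\theta^*)$. We have
$W'(y-W\hat\theta)=T_n'(\zeta_n-\Omega_nh)$. The KKT conditions therefore give,
for every $\psi$ that vanishes off the support of $\hat\theta$,
\begin{equation}\label{eq:kkt}
2(T_n\psi)'(\zeta_n-\Omega_nh)
=\lambda_n\sum_{j:\psi_j\ne0}\psi_j\tau_j\sgn(\hat\theta_j).
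\end{equation}
Let $r_j=n$ for $j\in\cI_1$ and $r_j=\sqrt n$ otherwise. From the form of
$Q^{-1}$,
\begin{equation}\label{eq:coord}
r_j|\vartheta_j|\le c\|T_n\vartheta\|\qquad\text{for all }\vartheta\in\R^p .
\end{equation}

\begin{lemma}\label{lem:round}
Under the conditions of Theorem~\ref{thm:A}:
\begin{enumerate}
\item $T_n(b-\theta^*)$ and $h$ are $O_p(1)$, and wpa1 $\hat\theta_j\ne0$ for
all $j\in M^*$.
\item Let $j\in M\setminus M^*$. Then $r_j\hat\theta_j=o_p(1)$. Moreover,
$\hat\theta_j=0$ wpa1 if $j\in\cI$, or $b_j=O_p(n^{-1})$, or
$\kappa_n\to\infty$.
\item $(\zeta_n-\Omega_nh)_{M^*}=o_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:ols}, $\Omega_n$, $\Omega_n^{-1}$ and $\zeta_n$ are
$O_p(1)$. Since $b$ fits at least as well as $\theta^*$, the vector
$d=T_n(b-\theta^*)$ satisfies $d'\Omega_nd\le2d'\zeta_n$. So $d=O_p(1)$, and
$b_j-\theta_j^*=O_p(1/r_j)$ by \eqref{eq:coord}. For $j\in M^*$ we have
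$r_j|\theta_j^*|\to\infty$. Hence $b_j/\theta_j^*\to1$ in probability, and
$\lambda_n\tau_j/r_j=o_p(1)$ by \eqref{eq:rate}. Thus, uniformly in
$\vartheta$,
\begin{equation}\label{eq:active}
\lambda_n\sum_{j\in M^*}\tau_j|\vartheta_j|\le o_p(1)\,\|T_n\vartheta\| .
\end{equation}
Comparing the penalized criterion at $\hat\theta$ and at $\theta^*$ now gives
\begin{equation}\label{eq:basic}
h'\Omega_nh+\lambda_n\sum_{j\in M\setminus M^*}\tau_j|\hat\theta_j|
\le2h'\zeta_n+\lambda_n\sum_{j\in M^*}\tau_j|\hat\theta_j-\theta_j^*|
\le O_p(1)\,\|h\| .
\end{equation}
So $h=O_p(1)$. As with $b$, it follows that $\hat\theta_j/\theta_j^*\to1$ in
probability for $j\in M^*$.

(b) By \eqref{eq:basic},
$r_j|\hat\theta_j|\le O_p(1)\,r_j|b_j|^\gamma/\lambda_n=O_p(1/\lambda_n)$. If
$\hat\theta_j\ne0$, then \eqref{eq:kkt} with $\psi=\iota_j$ gives
$\lambda_n\le O_p(1)\,\|T_n\iota_j\|\,|b_j|^\gamma$. The norm $\|T_n\iota_j\|$
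equals $r_j$ for $j\in\cI$ and is always $O(n)$. So the right side is $O_p(1)$
in the first two cases and $O_p(\lambda_n/\kappa_n)$ in the third. In each case
the inequality fails wpa1.

(c) For $k\in M^*$ take $\psi=T_n^{-1}\iota_k$, which lies in $\R^{M^*}$ by
\eqref{eq:inv}. By (a), \eqref{eq:kkt} applies wpa1. Its left side is
$2(\zeta_n-\Omega_nh)_k$, and its right side is $o_p(1)$ by \eqref{eq:active}.
\end{proof}

Limit laws come from solving approximate normal equations. For any fixed $L$,
Lemma~\ref{lem:ols} shows that
\begin{equation}\label{eq:normal}
\text{if }(\zeta_n-\Omega_nh)_L=o_p(1)\text{ and }h_{\cM\setminus L}=o_p(1),
\text{ then }h\wto g(L),
\end{equation}
because then $h_L=\Omega_{n,L}^{-1}\zeta_{n,L}+o_p(1)$.

The next lemma deals with cancellation. As functions of the OLS error, the two
sides of the KKT identity are homogeneous of degrees $1$ and $-\gamma$, so they
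rarely agree.

\begin{lemma}\label{lem:tie}
Let $\ell\ne0$ and $l_1,\dots,l_m$ be linear forms in $x=(x_{\cS},x_{\cN})$,
with no $l_j(\cdot,0)$ identically zero. Let $\Phi=\sum_jc_j|l_j|^{-\gamma}$
with real $c_j$, and let
\[
D_n(x)=\big|\ell(x)-\sqrt n\,\kappa_n\,\Phi(x_{\cS},x_{\cN}/\sqrt n)\big|,
\]
with $D_n=0$ where this is undefined. If $\kappa_n\to\kappa<\infty$ and
$\sqrt n\kappa_n\to\infty$, then $P(D_n(g_n)\le\epsilon_n)\to0$ for every
$\epsilon_n=o_p(1)$.
\end{lemma}

\begin{proof}
The hyperplanes $l_j(\cdot,0)=0$ cut the $x_{\cS}$-space into finitely many
open convex cones, and $\Phi(\cdot,0)$ is real analytic on each. A real
analytic function on a connected open set is identically zero or nonzero almost
everywhere \citep{Mityagin}. So almost every $x$ has $x_{\cS}$ in one of the
cones and falls under one of two cases. Let $x_n\to x$.
\begin{itemize}
\item If $\Phi(x_{\cS},0)\ne0$, then $D_n(x_n)\to D(x):=\infty$.
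\item If $\Phi(\cdot,0)$ vanishes on the cone, the mean value theorem in the
second argument gives
$D_n(x_n)\to D(x):=|\ell(x)-\kappa\,\nabla_{\cN}\Phi(x_{\cS},0)'x_{\cN}|$.
\end{itemize}
In the second case, replacing $x$ by $tx$ with $t>0$ multiplies the two terms
by $t$ and $t^{-\gamma}$. So $D$ has at most one zero on each ray on which
$\ell\ne0$. Integration in polar coordinates shows that $D>0$ almost
everywhere. Since $g$ has a density, $D(g)>0$ almost surely.

We have $g_n\wto g$, and $D_n(x_n)\to D(x)$ whenever $x_n\to x$ with $x$ in a
set that carries the law of $g$. These are the hypotheses of the extended
continuous mapping theorem \citep[Theorem~18.11]{vdV}, which gives
$D_n(g_n)\wto D(g)$ in $[0,\infty]$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Apply Lemma~\ref{lem:round} with $M=\cM$, so that $h=h^{\A}=O_p(1)$.

(a) For $j\notin M^*\cup\cC_2$ we have $h_j=r_j\hat\theta_j=o_p(1)$. Since
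$\Omega_{n,\cS,\cN}=o_p(1)$, the rows $\cS^*$ of Lemma~\ref{lem:round}(c) give
\begin{equation}\label{eq:stat}
h_{\cS^*}=(\Omega^+_{\cS^*})^{-1}\zeta_{n,\cS^*}+o_p(1),\qquad
h_{\cS\setminus\cS^*}=o_p(1).
\end{equation}
If $\kappa_n\to\infty$, then $h\in\R^{M^*}$ wpa1 by Lemma~\ref{lem:round}(b)
and \eqref{eq:inv}, and \eqref{eq:normal} applies with $L=M^*$. To apply it
with $L=M^*\cup\cC_2$, we need only check the rows $j\in\cC_2\setminus M^*$.
There $T_n\iota_j=n\iota_j$, so the KKT inequality reads
$2|(\zeta_n-\Omega_nh)_j|\le\kappa_n|\sqrt nb_j|^{-\gamma}$. The limit of
$\sqrt nb_j$ is a coordinate of $-A_1'g_{\cC_1}$, which is almost surely
nonzero. The bound is therefore $o_p(1)$ if $\kappa_n\to0$.

(b) Lemma~\ref{lem:round} gives the first two properties in \eqref{eq:good}.
For the third it suffices to consider subsequences along which
$\kappa_n\to\kappa\in[0,\infty]$. If $\kappa=\infty$, then $\hat M^{\A}=M^*$
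wpa1. So let $\kappa<\infty$.

There are finitely many sign vectors. Fix one, $s$, whose support $L$ contains
$M^*$ and has $\CoRk(L)>\CoRk(M^*)$. We show that $P(\sgn\hat\theta=s)\to0$.
Choose $\psi\in K\cap\R^L$ with $\psi\notin\R^{M^*}$, and put $a=Q\psi$. Then
$a\in\R^{\cC_1}$, $T_n\psi=\sqrt n\,a$, and $a\notin\R^{M^*}$ by
\eqref{eq:inv}. On the event $\sgn\hat\theta=s$, \eqref{eq:kkt} reads
\begin{equation}\label{eq:tie}
2a'(\zeta_n-\Omega_nh)=\frac{\lambda_n}{\sqrt n}\sum_{j:\psi_j\ne0}\psi_js_j\tau_j .
\end{equation}

By \eqref{eq:stat}, the left side is
\[
2a_{\cS}'\big(\zeta_{n,\cS}-\Omega^+_{\cS,\cS^*}(\Omega^+_{\cS^*})^{-1}
\zeta_{n,\cS^*}\big)+o_p(1).
\]
This linear form in $\zeta_{n,\cS}$ is nonrandom. It is nonzero, because its
coefficient at $j\in\cS\setminus M^*$ is $2a_j$. Since
$\zeta_{n,\cS}=\Omega_{\cS}^+g_{n,\cS}+o_p(1)$, the left side of \eqref{eq:tie}
is $\ell(g_n)+o_p(1)$ for a fixed linear form $\ell\ne0$.

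On the right side, the active terms are $o_p(1)$ by \eqref{eq:active}. For
inactive $j$ we have $\sqrt nb_j=l_j(g_{n,\cS},g_{n,\cN}/\sqrt n)$, where
$l_j(x)=(Q^{-1}x)_j$. The inactive terms therefore sum to
\[
\sqrt n\,\kappa_n\,\Phi(g_{n,\cS},g_{n,\cN}/\sqrt n),\qquad
\Phi=\sum_{j\notin M^*,\ \psi_j\ne0}\psi_js_j|l_j|^{-\gamma}.
\]
Here $l_j(a_{\cS},0)=\psi_j\ne0$ and $\sqrt n\kappa_n\ge\lambda_n\to\infty$. So
Lemma~\ref{lem:tie} applies, and \eqref{eq:tie} has probability tending to
zero.
\end{proof}

\subsection{Proofs in Section~\ref{sec:twin}}

\begin{proof}[Proof of Theorem~\ref{thm:TA}]
Fix a nonrandom $M$ satisfying \eqref{eq:good}. The spaces $K\cap\R^{M^*}$ and
$K\cap\R^M$ are nested and have the same dimension, so they are equal. Let
$j\in M\setminus M^*$, so that $j\in\cC$. If $\vartheta\in\R^M$ and
$(Q\vartheta)_{\cC_2}=0$, then the $\cC$-part of $\vartheta$ lies in
$K\cap\R^M$, and hence $\vartheta_j=0$. A linear form that vanishes on the
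kernel of a linear map factors through that map. Therefore
\[
|\vartheta_j|\le c\|(Q\vartheta)_{\cC_2}\|\le c\|T_n\vartheta\|/n
\qquad\text{for all }\vartheta\in\R^M .
\]
Taking $\vartheta=b(M)-\theta^*$ gives $b_j(M)=O_p(n^{-1})$. By
Lemma~\ref{lem:round}(a) and (b), $\hat\theta(M)$ has support $M^*$ wpa1.

By Theorem~\ref{thm:A}(b), wpa1 $\hat\theta^{\TA}$ equals one of these finitely
many $\hat\theta(M)$. A union bound proves (b). It also shows that
$h=T_n(\hat\theta^{\TA}-\theta^*)$ satisfies Lemma~\ref{lem:round}(c). Finally,
$h\in\R^{M^*}$ wpa1 by (b) and \eqref{eq:inv}, so \eqref{eq:normal} with
$L=M^*$ proves (a).
\end{proof}

\end{document}
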